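# A Tight Trade-off Between Size and Conservatism of Linear Models for Flows with Node-Wise Failure Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Nasrabadi, and Stiller gave a compact linear model for maximum flows in networks where each node may lose a bounded number of its incoming arcs. Their model never overestimates the flow that survives the worst failure, but it may underestimate it badly. We determine how much of this loss can be removed by any linear model that has the same guarantee and in which the capacities enter only through the right-hand side.

Consider networks with $m$ arcs whose simple source–sink paths have at most $L$ arcs, where $m$ is at least a fixed power of $L$. We show that the best worst-case loss factor attainable with $m^h$ inequalities is $m^{\Theta(L/h)}$, for every $h$ between a large constant and a small constant times $L$. When all budgets equal one, the compact model loses a factor of at most $2^L$, and on some of these networks every model of polynomial size loses $2^{\Omega(L)}$. The lower bounds are unconditional and hold on acyclic networks with capacities zero and one.

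*Subject classifications:* network flows; robust optimization; extended formulations; lower bounds.

## 1. Introduction

Robust optimization often replaces an intractable worst-case quantity by a tractable linear model that is guaranteed not to overestimate it. The price is conservatism. One may hope to lower this price with additional variables and constraints, and it is natural to ask how many are needed.

Bertsimas et al. (2013) study flows in networks where up to $\Gamma_v$ of the arcs entering each node $v$ may fail. They formulate the robust maximum flow problem as a linear optimization (LO) model of linear size. They also introduce the robust minimum cut, show that its capacity is the maximum flow value left by the worst scenario, and prove that it is NP-hard to compute. The LO value is a lower bound on this capacity, and they give an example in which the two differ by a factor of two.

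Later work has concentrated on a single budget $\Gamma$ for the whole network. In that setting Bertsimas et al. (2016) show that a compact LO model is within a factor $\Gamma+1$ of the worst-case maximum flow value. Disser and Matuschke (2020) and Matuschke (2025) prove hardness results for path-based robust flows. Biefel et al. (2025) reduce the conservatism of the arc-based model by assigning flow to subpaths, and show that the resulting problem is NP-hard. We are not aware of a bound on how well arbitrary linear models can perform under node-wise budgets.

Hardness of approximation does not answer this question, because a simple combinatorial procedure approximates the robust minimum cut within a factor of $m$, the number of arcs. A linear model, however, offers more than a procedure. Consider a planner who chooses pipeline capacities subject to a guaranteed throughput after failures. The capacities are now decision variables, so the guarantee must be expressed by constraints that are linear in them. We study all models with this property, allowing arbitrary dependence on the graph and the budgets.

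The closest earlier results come from proof complexity and the theory of extended formulations. Göös et al. (2022) show that Sherali–Adams refutations of the sink-of-DAG principle in degree $n^{o(1)}$ need coefficients of size $\exp(n^{\Omega(1)})$. They stack blocks of polynomial depth, each of which contributes a constant factor. We use the same principle and the idea of stacking, but we need blocks whose depth is proportional to the degree and which contribute a polynomial factor each.

Chan et al. (2016) and Kothari et al. (2017) transfer Sherali–Adams bounds to general linear models. These transfers incur an additive error, which at best is polynomially related to the reciprocal of the size bound. This is too coarse to establish an exponential loss for models of polynomial size. Removing the error is tied to lower bounds for monotone linear programming circuits (Oliveira and Pudlák 2019, Hrubeš 2020). Sheshadri (2026) recently obtained such bounds using signed weights; see also Part (2026). Our proof does not use these results.

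**Our contribution.** Let $L$ be the largest number of arcs on a simple source–sink path, and let $c=10^{-5}$. For the models just described, we prove the following.

1. For $L\ge h/c$ and $m\ge L^{1/c}$, there is an acyclic network on which every model with at most $m^h$ inequalities loses a factor of at least $m^{cL/h}$.
2. Every network has a model with $m^{O(h)}$ inequalities that loses at most $(2m)^{\lceil L/h\rceil+1}$. Thus the first bound is tight up to the constants in the exponents.
3. If all budgets equal one, the lower bound is $2^{cL/h}$, provided that $L\ge h\log_2(2h)/c$ and $m\ge L^{1/c}$. The model of Bertsimas et al. (2013) loses at most $2^L$. In this range, polynomial size can therefore improve its worst-case guarantee only by a constant factor in the exponent.

**Structure of the paper.** In §2 we define the models and bound the loss of the robust maximum flow model. In §3 we construct larger models with smaller loss. Section 4 proves the lower bounds, and §5 concludes.

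## 2. Safe Linear Models

Let $G=(V,E)$ be a directed graph with source $s$, sink $t$, and $m\ge2$ arcs. Parallel arcs are allowed, no arc enters $s$, and no node is isolated. Each node $v\ne s$ has an integer budget $\Gamma_v\ge0$. The *depth* of $G$ is the largest number of arcs on a simple $s$-$t$-path.

A *scenario* is a set of failing arcs that contains at most $\Gamma_v$ arcs entering each node $v$. Given a scenario and a node set $S$ with $s\in S$ and $t\notin S$, we call the set of nonfailing arcs leaving $S$ a *surviving cut*. For capacities $u\in\mathbb R_+^E$, let

$$\omega(u):=\min\{u(C): C\text{ is a surviving cut}\},\qquad u(C):=\sum_{e\in C}u_e .$$

This is the robust minimum cut capacity. By the max-flow min-cut theorem, it equals the maximum flow value in the worst scenario.

A *linear model* for $(G,\Gamma)$ consists of a polyhedron $P$ and a vector $a$, neither of which depends on $u$. Its value is

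$$\operatorname{val}(u):=\sup\{a^{\mathsf T}\xi:(\xi,u)\in P\}.$$

Its *size* is the number of inequalities describing $P$. The variables, equations, and coefficients are unrestricted. The model is *safe* if $\operatorname{val}(u)\le\omega(u)$ for all $u\ge0$. Its *loss* is the least $\lambda\ge1$ such that $\operatorname{val}(u)\ge\omega(u)/\lambda$ whenever $\omega(u)>0$, and is infinite if there is no such $\lambda$.

**Safe Modeling Problem**

*Input:* A network $G$ with budgets $\Gamma_v$, and a size bound $r$.

*Task:* Find a safe linear model of size at most $r$ with minimum loss.

The robust maximum flow model of Bertsimas et al. (2013, Theorem 1) has size $O(m)$ and reads

$$
\begin{aligned}
\max\quad & z\\
\text{s.t.}\quad & \sum_{e\in\delta^-(v)}(x_e-\theta_e)-\Gamma_v\zeta_v-\sum_{e\in\delta^+(v)}x_e\ge z\,\mathbf 1[v=t] && \forall v\ne s,\\
& x_e\le\theta_e+\zeta_v && \forall v\ne s,\ e\in\delta^-(v),\\
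& 0\le x\le u,\quad \theta,\zeta\ge0 .
\end{aligned}\tag{1}
$$

**Lemma 1.** *Model (1) is safe. If the depth is at most $L$ and all budgets are at most $\Gamma$, its loss is at most $(\Gamma+1)^L$.*

*Proof.* The dual minimizes $\sum_e\rho_eu_e$ over $\pi,\mu,\rho\ge0$ with $\pi_s=0$, $\pi_t=1$, and

$$\pi_w\le\pi_v+\mu_e+\rho_e,\quad \mu_e\le\pi_w\quad\forall e=(v,w),\qquad \sum_{e\in\delta^-(w)}\mu_e\le\Gamma_w\pi_w\quad\forall w\neq s.$$

A surviving cut $C$ with source side $S$ gives a feasible solution of value $u(C)$: let $\pi$, $\mu$, and $\rho$ indicate $V\setminus S$, the failing arcs leaving $S$, and $C$. This proves safety.

Given any dual solution, fail each arc $e=(v,w)$ with $\mu_e>\Gamma_w\pi_w/(\Gamma_w+1)$. At most $\Gamma_w$ such arcs enter $w$. Every other arc satisfies $\pi_w\le(\Gamma+1)(\pi_v+\rho_e)$. Hence the values $\rho_e$ sum to at least $(\Gamma+1)^{-L}$ on each surviving simple $s$-$t$-path. It follows that $\omega(u)\le(\Gamma+1)^L\sum_e\rho_eu_e$. ∎

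For $U\subseteq V$ and $E'\subseteq E$, let $\Phi(U,E')$ consist of $U$ and all nodes $v\ne s$ that are entered by more than $\Gamma_v$ arcs of $E'$ with tails in $U$. Let $\Phi^k(U,E')$ be the result of $k$ such rounds with $E'$ fixed.

**Lemma 2.** *Let the depth be at most $L$. Every scenario leaves an $s$-$t$-path in $E'$ if and only if $t\in\Phi^L(\{s\},E')$. If $\omega(u)>0$, this holds for $E'=\{e:u_e\ge\omega(u)/m\}$.*

*Proof.* Iterate $\Phi$ from $\{s\}$ until it stabilizes at a set $U$. If $t\notin U$, the arcs of $E'$ leaving $U$ form a scenario that destroys all $s$-$t$-paths in $E'$. For the stated choice of $E'$, the corresponding surviving cut would have capacity less than $\omega(u)$, which is impossible.

Suppose that $t\in U$. In every scenario, each added node keeps an arc of $E'$ from a node added earlier, so we can walk back from $t$ to $s$. Moreover, a node added in round $k$ has an arc from a node added in round $k-1$. Thus $t$ is added within $L$ rounds. ∎

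Trying each capacity as a threshold in Lemma 2 approximates $\omega(u)$ within a factor of $m$ in polynomial time.

The lemma also relates $\omega$ to adaptive flows. Under node-wise budgets, the adaptive optimum is the maximum of $\omega(x)$ over all $s$-$t$-flows $x\le u$. Take $E'$ as in the lemma. For each arc that lies on a simple $s$-$t$-path in $E'$, send $\omega(u)/m^2$ along one such path. The resulting flow shows that the adaptive optimum lies between $\omega(u)/m^2$ and $\omega(u)$. Our lower bounds therefore also hold against the adaptive optimum, after division by $m^2$.

## 3. Larger Models with Smaller Loss

Model (1) may lose a factor at every node along a path. We now process $h$ rounds of $\Phi$ at a time and lose a factor only between consecutive groups of rounds. We use the translation of monotone formulas into extended formulations, which goes back to Hrubeš (2012); see Fiorini et al. (2021).

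**Theorem 1.** *There is an absolute constant $C$ such that, for every integer $h\ge1$, every network with $m$ arcs and depth $L\ge1$ has a safe linear model of size at most $m^{Ch}$ and loss at most $(2m)^{\lceil L/h\rceil+1}$.*

*Proof.* Threshold functions of $k$ variables have monotone formulas of size $O(k^{5.3})$ (Valiant 1984). Hence the statement $v\in\Phi^h(U,E')$ is expressed by a monotone formula $\psi_v$ of size $m^{O(h)}$ in the indicator vector of $U\cup E'$.

To each monotone formula $\psi$ we assign a cone $Q(\psi)\subseteq\mathbb R_+\times\mathbb R_+^{V\cup E}$. For the variable $i$, it is $\{(a,y)\ge0:a\le y_i\}$. Further,

$$Q(\psi\wedge\psi'):=Q(\psi)\cap Q(\psi'),\qquad Q(\psi\vee\psi'):=Q(\psi)+Q(\psi').$$

With auxiliary variables, $Q(\psi)$ is described by $O(m)$ inequalities per gate. Induction on $\psi$ gives two facts for every $X\subseteq V\cup E$:

- (i) If $\psi$ is true on $X$, then $(1,\mathbf 1_X)\in Q(\psi)$.
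- (ii) If $\psi$ is false on $X$, then $a\le\sum_{i\notin X}y_i$ for all $(a,y)\in Q(\psi)$.

Let $J=\lceil L/h\rceil$, and consider the model

$$
\begin{aligned}
\max\quad & a_{J,t}\\
\text{s.t.}\quad & (a_{j,v},y^{j,v})\in Q(\psi_v) && \forall v\in V,\ 1\le j\le J,\\
& \textstyle\sum_v y^{j,v}_{v'}\le a_{j-1,v'} && \forall v'\in V,\ 1\le j\le J,\\
& \textstyle\sum_{j,v}y^{j,v}_e\le u_e && \forall e\in E,\\
& a_{0,v}=0 && \forall v\ne s .
\end{aligned}
$$

Its size is $m^{O(h)}$.

Let $C'$ be a surviving cut with source side $S$. Then $\Phi(S,E\setminus C')=S$, so $\psi_v$ is false on $S\cup(E\setminus C')$ for all $v\notin S$. Put $A_j=\sum_{v\notin S}a_{j,v}$. By (ii),

$$A_j\le A_{j-1}+\sum_v y^{j,v}(C').$$

Since $A_0=0$, we obtain $a_{J,t}\le A_J\le u(C')$. Thus the model is safe.

Now suppose that $\omega(u)>0$. Take $E'$ from Lemma 2, and let $U_j=\Phi^{jh}(\{s\},E')$ and $\nu=|V|\le2m$. Set $a_{j,v}=\varepsilon\nu^{J-j}$ for $v\in U_j$ and $a_{j,v}=0$ otherwise. Set $y^{j,v}=a_{j,v}\mathbf 1_{U_{j-1}\cup E'}$.

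The first group of constraints holds by (i), and the second by the choice of the $a_{j,v}$. Only arcs of $E'$ are used, each with load at most $2\varepsilon\nu^J$. We may therefore take $\varepsilon=\omega(u)/(2m\nu^J)$. Since $t\in U_J$, the objective value is $\varepsilon$. ∎

## 4. Lower Bounds

We now show that no linear model is substantially better.

**Theorem 2.** *Let $c=10^{-5}$, and let $h,L,m$ be positive integers with $L\ge h/c$ and $m\ge L^{1/c}$.*

*(a) There is an acyclic network with node-wise budgets, at most $m$ arcs, and depth at most $L$ on which every safe linear model of size at most $m^h$ has loss at least $m^{cL/h}$.*

*(b) If also $L\ge h\log_2(2h)/c$, there is such a network with all budgets equal to one on which every safe linear model of size at most $m^h$ has loss at least $2^{cL/h}$.*

*In both cases the bound is witnessed by a capacity vector in $\{0,1\}^E$.*

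In §4.1 we construct a signed measure under which a pointer problem appears to have almost no solutions. In §4.2 we prove a lifting theorem without additive error. In §4.3 we encode the pointer problem in a network.

We use the following terminology. A *$D$-junta* on $\Sigma^n$ is a function that depends on at most $D$ coordinates. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on the real functions on $\Sigma^n$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g\ge0$ for every nonnegative $D$-junta $g$.

### 4.1. A Pointer Problem

Fix integers $D\ge2$, $K\ge1$, $w\ge2D$, and $N\ge4Dw$. Arrange $n=K(D+1)N$ *cells* in consecutive layers of $N$ cells each. The layers are grouped into $K$ *stages*, where stage $j$ consists of the layers $(j,0),\dots,(j,D)$. The first cell of the first layer is the *root*.

Each cell $p$ has a state $z_p\in\Sigma=\{0,\dots,N\}$. It is *active* if $z_p\ne0$, and it then points to cell number $z_p$ of the next layer. Let $\varphi(z)$ be the number of active cells that lie in the last layer or point to an inactive cell, plus one if the root is inactive. Then $\varphi$ is a sum of nonnegative 2-juntas. Following pointers from the root shows that $\varphi\ge1$.

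**Lemma 3.** *There is a pseudo-expectation of degree $D$ with $\tilde{\mathbb E}\varphi\le w(4D/w)^K$.*

*Proof.* For $1\le j\le K$ and $D\le k\le N$, we define a distribution $P_{j,k}$ on states. Stages $1,\dots,j-1$ have *width* $w$, and stage $j$ has width $k$. The *hub* of stage 1 is the root. For $i=1,\dots,j$, make the following independent uniform choices:

- Let $A_0$ consist of the hub of stage $i$. For $l=1,\dots,D$, choose a subset $A_l$ of layer $(i,l)$ whose size is the width of the stage.
- Choose injections $A_{l-1}\to A_l$ for $l=1,\dots,D$. They define the states of the cells in $A_0,\dots,A_{D-1}$.
- Choose one nonzero state and give it to all cells of $A_D$. If $i<K$, their common target is the hub of stage $i+1$.

All remaining cells are inactive, including the hub of stage $j+1$. Thus $\varphi=k$ with probability one under $P_{j,k}$.

A *term* $T$ prescribes the states of at most $D$ cells. We claim that its probability $P_{j,k}(T)$ is a polynomial in $k$ of degree at most $D$. Assume that this probability is not identically zero. For $l=1,\dots,D$, define:

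- $p_l$, the number of cells of layer $(j,l-1)$ that $T$ declares active;
- $a_l$, the number of cells of layer $(j,l)$ that $T$ declares active or that are targets of declared pointers;
- $b_l$, the number of cells of layer $(j,l)$ that $T$ declares inactive.

The $p_l$ declared pointers have distinct targets, none of which is declared inactive. In particular, $p_l\le a_l\le D$. Write $(k)_a=k(k-1)\cdots(k-a+1)$. The set $A_l$ meets the requirements of $T$ with probability $(k)_{a_l}(N-k)_{b_l}/(N)_{a_l+b_l}$. Given the sets, the injection into $A_l$ does so with probability $1/(k)_{p_l}$. The remaining requirements contribute a factor that does not depend on $k$. Hence

$$P_{j,k}(T)=\gamma\prod_{l=1}^D(k-p_l)_{a_l-p_l}\,(N-k)_{b_l},\tag{2}$$

where $\gamma>0$ does not depend on $k$. The degree is $\sum_l(a_l-p_l+b_l)\le D$, as claimed.

Let $\lambda_D,\dots,\lambda_{2D}$ be the Lagrange weights that extrapolate polynomials of degree at most $D$ from the points $D,\dots,2D$ to $0$. Define

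$$\sigma_j:=\sum_{k=D}^{2D}\lambda_kP_{j,k}\quad(1\le j\le K),\qquad \sigma_{K+1}:=P_{K,w}.$$

Each $\sigma_j$ has total mass one. For $j\le K$, we have $\sigma_j(\varphi)=0$, and $\sigma_j(T)$ is the value of (2) at $k=0$. Also, $\sigma_{K+1}(\varphi)=w$. We next show that

$$\sigma_j(T)<0\quad\Longrightarrow\quad|\sigma_j(T)|\le\frac{4D}{w}\,\sigma_{j+1}(T).\tag{3}$$

Suppose that $\sigma_j(T)<0$. Then $j\le K$, and $T$ declares no cell after stage $j$ active. Since (2) does not vanish at $k=0$, the inequality $a_l>0$ implies $p_l>0$. If $T$ declared an active cell in layer $(j,D)$, it would therefore declare one in each of the $D+1$ layers of stage $j$. This is impossible. Hence $T$ places no condition on the common state of $A_D$.

We compare (2) at $k=0$ and at $k=w$. Negativity requires at least one factor of the form $k-i$ with $0\le i<D$. For each such factor, the ratio of absolute values is at most $2D/w\le1$. There are at most $D$ factors of the form $N-k-i$ with $0\le i<D$. Since $N-D\ge3Dw$, their combined ratio is at most $(1-1/(3D))^{-D}\le3/2$. Thus

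$$|\sigma_j(T)|\le\frac{3D}{w}P_{j,w}(T).$$

This proves (3) for $j=K$.

For $j<K$, the term $T$ holds under $P_{j+1,k}$ exactly when three events occur:

1. It holds on the first $j$ stages. This has probability $P_{j,w}(T)$.
2. The next hub is not a cell of $T$. Given the first event, this has probability at least $1-D/N\ge3/4$.
3. The sets $A_1,\dots,A_D$ of stage $j+1$ avoid the cells of $T$. This event is independent of the first two, and its probability is a product of factors $(N-k)_b/(N)_b$.

The last product equals one at $k=0$. Hence $\sigma_{j+1}(T)\ge\frac34P_{j,w}(T)$, and (3) follows.

Let $\kappa=4D/w$ and define

$$\tilde{\mathbb E}:=\Big(\sum_{j=1}^{K+1}\kappa^{j-1}\Big)^{-1}\sum_{j=1}^{K+1}\kappa^{j-1}\sigma_j .$$

By (3), every negative summand for a term is compensated by the next summand. Thus $\tilde{\mathbb E}$ is nonnegative on terms, and hence on nonnegative $D$-juntas. Finally, $\tilde{\mathbb E}\varphi\le\kappa^Kw$. ∎

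### 4.2. Lifting Without Additive Error

Suppose that $|\Sigma|\ge2$ is a power of two, and identify $\Sigma$ with a vector space over $\mathbb F_2$. The characters of $\Sigma^n$ are $\pm1$-valued and form an orthonormal basis. The *support* of a character is the set of coordinates on which it depends. A function has *degree* at most $k$ if it is a linear combination of characters with supports of size at most $k$. We write $\|\hat\Delta\|_1$ for the sum of the absolute Fourier coefficients of $\Delta$.

Let $Y=\Sigma^{n\times M}$, and view its elements as matrices with $n$ rows. For $x\in[M]^n$ and $y\in Y$, put $y_x=(y_{p,x_p})_{p\le n}\in\Sigma^n$. Expectations and norms in this subsection refer to uniform distributions.

**Theorem 3.** *Let $n\ge2$, $1\le d\le n$, and $B\ge\max\{128,n|\Sigma|\}$ be integers, and let $M=B^{10}$. Suppose that $F:\Sigma^n\to\mathbb R$ satisfies*

$$F(y_x)=\sum_{i=1}^r\alpha_i(x)\beta_i(y)\qquad\forall x\in[M]^n,\ y\in Y,\tag{4}$$

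*where $\alpha_i,\beta_i\ge0$ and $r\le B^d$. Then there is a function $\Delta$ of degree at most $6d$ with $\|\hat\Delta\|_1\le1/2$ such that $(1+\Delta)F$ is a sum of nonnegative $7d$-juntas.*

The outline follows Chan et al. (2016) and Kothari et al. (2017): fix $x$, condition on $y_x$, and split each $\beta_i$ into pieces with rapidly decaying Fourier coefficients. Two additional steps remove the error. A rescaling, similar in spirit to that of Forster (2002), eliminates exceptional pieces. A projection then makes all high-degree coefficients vanish exactly. Its dimension count resembles the arguments of Smolensky (1987) and Pitassi and Robere (2017).

We call $f:Y\to\mathbb R_+$ *$\eta$-flat* if $\mathbb Ef\ge\eta\max f$.

**Lemma 4.** *Let $f_1,\dots,f_H:Y\to\mathbb R_+$, and let $0<\eta\le1/(2H)$. There is a function $q:Y\to[0,1]$ with $\mathbb Eq\ge1/2$ such that every $qf_k$ is $\eta$-flat.*

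*Proof.* First assume that all $f_k$ are positive, and consider

$$\Psi(\theta)=\mathbb E\ln\Big(1+\sum_ke^{\theta_k}f_k\Big)-\eta\sum_k\theta_k .$$

Up to an additive constant, $\Psi(\theta)$ is at least $\frac12\max\{0,\max_k\theta_k\}+\eta\sum_k\max\{0,-\theta_k\}$. Hence $\Psi$ has a minimizer $\theta$. Put $q=(1+\sum_ke^{\theta_k}f_k)^{-1}$. Stationarity gives $\mathbb E[e^{\theta_k}f_kq]=\eta$, while $e^{\theta_k}f_kq\le1$ pointwise. Thus $qf_k$ is $\eta$-flat, and $\mathbb Eq=1-H\eta\ge1/2$.

In general, apply this argument to $f_k+\delta$ and pass to a convergent subsequence as $\delta\to0$. ∎

From now on, let $\eta=B^{-13d}$. Consider a character $\chi$ of $Y$ whose support consists of $k\ge1$ entries in distinct rows. We call $\chi$ *heavy* for $f$ if

$$|\mathbb E[f\chi]|>(4B)^{-k}\,\mathbb Ef .$$

**Lemma 5.** *An $\eta$-flat function has at most $B^{6k}$ heavy characters with support of size $k$.*

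*Proof.* We may assume that $\mathbb Ef=1$. Fix $k$ rows and a nontrivial character of $\Sigma$ for each of them. There are at most $B^k$ such choices. Choosing one entry in each of these rows gives a character $\chi_\iota$, where $\iota\in[M]^k$. The function $g=\sum_\iota\mathbb E[f\chi_\iota]\chi_\iota$ is a multilinear polynomial of degree $k$ in independent uniform signs.

Bonami's inequality states that $\|g\|_\ell\le(\ell-1)^{k/2}\|g\|_2$ for $\ell\ge2$ (O'Donnell 2014, Theorem 9.21). Take $\ell=\log_2(1/\eta)$, which is at most $B^2$. Since $f\le1/\eta$,

$$\|g\|_2^2=\mathbb E[fg]\le\big(\mathbb E[f|g|^\ell]\big)^{1/\ell}\le2\|g\|_\ell\le2B^k\|g\|_2 .$$

Hence at most $4B^{2k}(4B)^{2k}$ of the $\chi_\iota$ are heavy. The total is at most $(64B^5)^k\le B^{6k}$. ∎

**Lemma 6.** *Let $\mathcal F$ be a set of at most $H$ functions on $Y$. For $x\in[M]^n$, let $\mathcal H_x$ be the span of the functions $f(y)\chi(y_x)$, where $f\in\mathcal F$ and $\chi$ is a character of $\Sigma^n$ with support larger than $6d$. Let $\Pi_x$ be the orthogonal projection onto $\mathcal H_x$. Then*

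$$\mathbb E_x\|\Pi_x1\|_2^2\le H\sum_{k>6d}(B/M)^k .$$

*Proof.* Let $\Omega_k$ be the set of characters of $Y$ whose support contains all entries of $k$ rows and all but one entry of each other row. Counting row by row gives

$$\frac{|\Omega_k|}{|\Omega_0|}=\binom nk\Big(\frac{|\Sigma|-1}{M}\Big)^k\le(B/M)^k .$$

Let $\mathcal U$ be the span of the products $f\psi$ with $f\in\mathcal F$ and $\psi\in\bigcup_{k>6d}\Omega_k$. Then $\dim\mathcal U\le H\sum_{k>6d}|\Omega_k|$.

The missing entries of a character $\psi\in\Omega_0$ define a vector $x\in[M]^n$, which is uniform if $\psi$ is uniform. If $\chi$ has support of size $k$, then $\psi(y)\chi(y_x)\in\Omega_k$. Multiplication by $\psi$ is therefore an isometry that maps $1$ to $\psi$ and maps $\mathcal H_x$ into $\mathcal U$. Consequently, $\|\Pi_x1\|_2$ is at most the norm of the projection of $\psi$ onto $\mathcal U$.

The characters in $\Omega_0$ are orthonormal, so the squared norms of their projections sum to at most $\dim\mathcal U$. Averaging over $\Omega_0$ proves the lemma. ∎

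*Proof of Theorem 3.* Put $\beta_0=1$. Consider all products of some $\beta_i$, $0\le i\le r$, with the indicator of an assignment to at most $d$ entries of $y$, including the empty assignment. Their number is at most

$$H=4B^{12d}\ge(B^d+1)(B^{11d}+1).$$

Apply Lemma 4 to these functions. Let $\mathcal F$ be the resulting family of $\eta$-flat functions, each of which includes the factor $q$. In particular, $q\in\mathcal F$.

*Splitting.* Given $x$, we split each $q\beta_i$ with $i\ge1$ into pieces of the form

$$f(y)=q(y)\beta_i(y)\,\mathbf 1[(y_x)_I=\gamma],\qquad I\subseteq[n],\ \gamma\in\Sigma^I .$$

We start with $I=\emptyset$. Suppose that a piece has a heavy character supported on entries $(p,x_p)$ with $p\notin I$. We then add the rows of that character to $I$ and split the piece according to the values of the new entries. The process *overflows* if this makes $|I|>d$.

An overflow is witnessed by an index $i$ and a sequence of characters and values. Each character is heavy for the member of $\mathcal F$ determined by $i$ and the preceding part of the sequence. Together, the supports occupy $k>d$ distinct rows.

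The collection of candidate sequences does not depend on $x$. By Lemma 5, for given $i$ and $k$ there are at most $2^k(B^6|\Sigma|)^k\le B^{7k}$ of them. A uniform $x$ selects all $k$ entries of a given sequence with probability $M^{-k}$. Hence an overflow occurs with probability at most

$$B^d\sum_{k>d}B^{-3k}<1/4 .$$

*Choice of $x$.* Similarly, the probability that $q$ has a heavy character supported on the entries $(p,x_p)$ is at most $\sum_{k\ge1}B^{-4k}<1/4$. Lemma 6 gives

$$\mathbb E_x\|\Pi_x1\|_2^2\le8B^{-42d-9}\le B^{-42d}/4 .$$

By Markov's inequality, we can therefore fix an $x$ with three properties: there is no overflow, $q$ has no heavy character supported on the selected entries, and $\|\Pi_x1\|_2\le B^{-21d}$. Put $\tau=1-\Pi_x1$, which is orthogonal to $\mathcal H_x$.

*Conditioning.* Let $f\ne0$ be a final piece with assignment $(I,\gamma)$, or let $f=q$ and $I=\emptyset$. The function $z\mapsto\mathbb E[\tau f\mid y_x=z]$ vanishes unless $z_I=\gamma$. Its Fourier expansion in the other coordinates gives

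$$\mathbb E[\tau f\mid y_x=z]=|\Sigma|^{|I|}\,\mathbf 1[z_I=\gamma]\sum_\chi\mathbb E[\tau f\chi(y_x)]\,\chi(z),$$

where $\chi$ ranges over the characters with support disjoint from $I$.

Characters with support larger than $6d$ contribute exactly zero, because $\tau\perp\mathcal H_x$. There are at most $B^{6d}$ other characters. For each of them, replacing $\tau$ by $1$ changes the coefficient by at most

$$\|\tau-1\|_2\max f\le B^{-8d}\,\mathbb Ef .$$

Since none of these characters is heavy, we obtain

$$\mathbb E[\tau f\mid y_x=z]=|\Sigma|^{|I|}(\mathbb Ef)\,\mathbf 1[z_I=\gamma]\,\big(1+\Delta_f(z)\big),\tag{5}$$

where $\Delta_f$ has degree at most $6d$ and

$$\|\hat\Delta_f\|_1\le\sum_{k\ge1}B^k(4B)^{-k}+B^{-2d}\le1/2 .$$

We can write

$$1+\Delta_f=\big(1-\|\hat\Delta_f\|_1\big)+\sum_\chi\big(|\hat\Delta_f(\chi)|+\hat\Delta_f(\chi)\chi\big).$$

Since $|I|\le d$, this shows that (5) is a sum of nonnegative $7d$-juntas.

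Finally, multiply (4) by $\tau q$ and take the conditional expectation given $y_x=z$. The left-hand side becomes $(\mathbb Eq)(1+\Delta_q(z))F(z)$. The right-hand side becomes a nonnegative combination of the functions (5). The theorem follows with $\Delta=\Delta_q$. ∎

### 4.3. The Networks

We encode the pointer problem in the manner of the generation functions of Raz and McKenzie (1999). The capacities select one copy of each cell, and the cut assigns states to all copies.

Let $d\ge2$, $D=7d$, $K\ge1$, and $R\ge12D$ be integers. Put $w=4DR$, and let $N+1=2^b$ be the power of two in $(16D^2R,\,32D^2R]$. Then $N\ge4Dw$ and $N+1\le R^3$. Let $n=K(D+1)N$, let $B\ge n(N+1)$ be an integer, and put $M=B^{10}$.

**Lemma 7.** *There are two acyclic networks with at most $B^{21}$ arcs:*

- *$G_1$, of depth at most $2K(D+1)+1$;*
- *$G_2$, of depth at most $(b+1)K(D+1)+1$, in which all budgets equal one.*

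*On either network, consider a safe linear model of size $r$ with $r+B^{21}+2\le B^d$. There is a vector $u\in\{0,1\}^E$ with $\omega(u)\ge1$ and $\operatorname{val}(u)\le R^{2-K}$.*

*Proof.* For every cell $p$ and $i\in[M]$, the network $G_1$ has a node $(p,i)$ with budget $N-1$. It also has $N$ *ports* $(p,i,a)$, $a\in[N]$, with budget zero. The sink has budget zero. The arcs are as follows:

- Each port $(p,i,a)$ has an arc to $(p,i)$.
- If $p$ is not in the last layer and $p'$ is cell $a$ of the next layer, there is an arc from $(p',i')$ to $(p,i,a)$ for all $i,i'\in[M]$.
- If $p$ is in the last layer, there is an arc from $s$ to each port $(p,i,a)$.
- Each copy $(\text{root},i)$ has an arc to $t$.

To obtain $G_2$, replace the $N$ arcs entering each $(p,i)$ by a binary in-tree of depth at most $b$. Its root is $(p,i)$, its leaves are the ports, and each internal node has two children. Add one new arc from $s$ to every port and to $t$, and set all budgets to one.

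Both networks have at most $nNM^2+3nNM+M+1\le B^{21}$ arcs and the stated depths.

*Capacities.* For $x\in[M]^n$, select $s$, $t$, and the nodes $(p,x_p)$ together with their ports and trees. Let $u^x$ be one on arcs with both ends selected and zero elsewhere. Every selected node $v\ne s$ is entered by $\Gamma_v+1$ arcs of capacity one. In any scenario we can therefore walk back from $t$ to $s$ along such arcs, so $\omega(u^x)\ge1$.

*Cuts.* For $y\in Y$, we define a surviving cut $C_y$. Its sink side contains $t$. Whenever $y_{p,i}=a\ne0$, it also contains the path from the port $(p,i,a)$ to $(p,i)$. At each node of this path other than the port, all incoming arcs outside the path fail. In $G_2$, the new arcs from $s$ fail as well. This respects all budgets.

Put $z=y_x$. An arc of $C_y$ with $u^x$-capacity one is of one of two kinds. It may enter $t$, which happens exactly when the root is inactive in $z$. Or it may enter a port $(p,x_p,z_p)$, which happens exactly when the active cell $p$ lies in the last layer or points to an inactive cell. Hence

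$$u^x(C_y)=\varphi(y_x).\tag{6}$$

*Factorization.* Let $\varepsilon=\min_x\operatorname{val}(u^x)$. We may assume that $\varepsilon>0$. For each $x$, choose $\xi^x$ with $(\xi^x,u^x)\in P$ and $a^{\mathsf T}\xi^x\ge\varepsilon$.

We now use the argument of Yannakakis (1991). By safety, the function $u(C_y)-a^{\mathsf T}\xi$ is nonnegative on $P\cap\{u\ge0\}$. By Farkas' lemma, it agrees there with a nonnegative constant plus a nonnegative combination of the $r+|E|$ slacks. The constant and the multipliers depend only on $y$.

Evaluate this identity at $(\xi^x,u^x)$, add $a^{\mathsf T}\xi^x-\varepsilon\ge0$, and use (6). This gives a representation (4) of $F=\varphi-\varepsilon$ with at most $r+|E|+2\le B^d$ summands.

Let $\Delta$ be given by Theorem 3, and let $\tilde{\mathbb E}$ be given by Lemma 3. Since $D=7d$,

$$\varepsilon\,\tilde{\mathbb E}[1+\Delta]\le\tilde{\mathbb E}[(1+\Delta)\varphi].$$

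Let $g$ be a nonnegative 2-junta and $\chi$ a character with support of size at most $6d$. Then $g(1\pm\chi)$ is a nonnegative $D$-junta, so $|\tilde{\mathbb E}[g\chi]|\le\tilde{\mathbb E}g$. Applying this to $g=1$ and to the summands of $\varphi$ gives

$$\tilde{\mathbb E}[1+\Delta]\ge\tfrac12,\qquad\tilde{\mathbb E}[(1+\Delta)\varphi]\le\tfrac32\,\tilde{\mathbb E}\varphi .$$

Therefore

$$\varepsilon\le3\,\tilde{\mathbb E}\varphi\le3wR^{-K}=12DR^{1-K}\le R^{2-K}.\qquad∎$$

*Proof of Theorem 2.* Take $d=23h$, so that $D+1\le162h$. Take $B=\lfloor m^{1/21}\rfloor$, which is at least $m^{1/22}$. Then $B^{21}\le m$ and

$$m^h+B^{21}+2\le3m^h\le B^d .$$

We will choose $K$ so that the depth is at most $L$, which gives $n(N+1)\le LR^6$. It remains to ensure that $R\ge12D$ and $LR^6\le B$.

(a) Use $G_1$ with

$$R=\lfloor m^{1/200}\rfloor,\qquad K=\Big\lfloor\frac{L-1}{2(D+1)}\Big\rfloor .$$

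Both requirements follow from $10^5h\le L\le m^c$. Moreover, $R\ge m^{1/201}$ and

$$K-2\ge\frac{L}{324h}-4\ge\frac{L}{400h}.$$

By Lemma 7, the loss is at least $R^{K-2}\ge m^{cL/h}$.

(b) Use $G_2$ with

$$R=12D=1932h,\qquad K=\Big\lfloor\frac{L-1}{(b+1)(D+1)}\Big\rfloor .$$

Here $LR^6\le L^7\le B$. Also, $b+1\le4\log_2R$ and $\log_2R\le11\log_2(2h)\le11cL/h$. Thus

$$(K-2)\log_2R\ge\frac{L}{648h}-4\log_2R\ge\frac{L}{1000h}.$$

By Lemma 7, the loss is at least $2^{cL/h}$. ∎

Combining Theorem 2 with Theorem 1 and Lemma 1 gives the trade-off.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $C\le h\le cL$ and $m\ge L^{1/c}$. Over networks with at most $m$ arcs and depth at most $L$, the worst-case value of the minimum loss of a safe linear model of size at most $m^h$ is $m^{\Theta(L/h)}$. If all budgets equal one and $h$ is fixed, this value is $2^{\Theta(L)}$ as $L\to\infty$, with constants depending on $h$.*

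## 5. Conclusions

We have determined, up to constants in the exponents, how the conservatism of linear models for node-wise arc failures depends on their size, when the number of arcs is at least a fixed power of the depth. With a single global budget, a compact model loses only a factor linear in that budget. With node-wise budgets, every model of polynomial size has a worst-case loss that is exponential in the depth. This is a limitation of models that are linear in the capacities: on our hard instances, the procedure of Lemma 2 certifies a full unit of surviving flow in polynomial time.

Three questions remain open. For unit budgets, we do not know whether polynomial size can reduce the loss from $2^L$ to $(2-\varepsilon)^L$ for a fixed $\varepsilon>0$. Our lower bounds do not cover networks whose depth is nearly linear in the number of arcs. Finally, it would be interesting to know whether semidefinite models obey the same trade-off.

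## References

Bertsimas D, Nasrabadi E, Orlin JB (2016) On the power of randomization in network interdiction. *Oper. Res. Lett.* 44:114–120.

Bertsimas D, Nasrabadi E, Stiller S (2013) Robust and adaptive network flows. *Oper. Res.* 61:1218–1242.

Biefel C, Kuchlbauer M, Liers F, Waldmüller L (2025) Robust static and dynamic maximum flows. *J. Combin. Optim.* 49:78.

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63(4).

Disser Y, Matuschke J (2020) The complexity of computing a robust flow. *Oper. Res. Lett.* 48:18–23.

Fiorini S, Huynh T, Weltge S (2021) Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Math. Programming* 190. arXiv:1711.01358.

Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65:612–625.

Göös M, Hollender A, Jain S, Maystre G, Pires W, Robere R, Tao R (2022) Separations in proof complexity and TFNP. arXiv:2205.02168.

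Hrubeš P (2012) On the nonnegative rank of distance matrices. *Inform. Processing Lett.* 112:457–461.

Hrubeš P (2020) On ε-sensitive monotone computations. *Comput. Complexity* 29.

Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. 49th STOC*. arXiv:1610.02704.

Matuschke J (2025) Stronger hardness for maximum robust flow and randomized network interdiction. arXiv:2511.06505.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Oliveira MO, Pudlák P (2019) Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* 11(4).

Part F (2026) Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055.

Pitassi T, Robere R (2017) Strongly exponential lower bounds for monotone computation. *Proc. 49th STOC*.

Raz R, McKenzie P (1999) Separation of the monotone NC hierarchy. *Combinatorica* 19:403–435.

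Sheshadri K (2026) Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.

Smolensky R (1987) Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *Proc. 19th STOC*, 77–82.

Valiant LG (1984) Short monotone formulae for the majority function. *J. Algorithms* 5:363–366.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43:441–466.
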